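\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,stmaryrd,enumitem,xspace,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\numberwithin{equation}{section}

\newcommand{\EL}{\ensuremath{\mathcal{E\!L}}\xspace}
\newcommand{\NP}{\textsc{NP}\xspace}
\newcommand{\sub}{\sqsubseteq}
\newcommand{\nsub}{\not\sqsubseteq}
\newcommand{\qsub}{\sqsubseteq^?}
\newcommand{\qpass}{\models^?}
\newcommand{\rd}{\mathsf{rd}}
\newcommand{\wt}[1]{\langle #1\rangle}
\newcommand{\lab}[1]{\mathtt{#1}}
\newcommand{\up}{{\uparrow}}
\newcommand{\nm}{\mathsf{name}}
\newcommand{\pat}{\mathsf{pat}}
\newcommand{\find}{\mathsf{find}}
\newcommand{\other}{\mathsf{other}}
\newcommand{\F}[1]{\mathsf{#1}}
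\newcommand{\num}[1]{\underline{#1}}
\newcommand{\qacc}{q_{\mathrm{acc}}}

\title[Unification in EL with a universal parameter]{One Universal Parameter
Makes Unification in \EL Undecidable over Finite Signatures with a Role and a
Second Symbol}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Unification in the description logic \EL is \NP-complete, even if one adds
dissubsumption constraints with a ground side. We ask what happens when some
variables are parameters, i.e., are universally quantified. All variables range
over the ground concept terms of a fixed signature, and there is no TBox. For
every finite signature with a role name and at least one further symbol, we
prove that it is undecidable ($\Pi^0_1$-complete) whether a unification problem
is solvable for all values of a single parameter. Neither negation nor
disjunction is needed. Over the same signatures, unification problems with
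prefix $\exists^*\forall\exists^*$ define exactly the $\Sigma^0_2$ relations
that are invariant under equivalence, and each further quantifier block adds one
level of the arithmetical hierarchy. In particular, one universal variable
suffices to express dissubsumption by subsumptions, and we show that it is
necessary. Over the remaining finite signatures, quantified unification is
decidable, and with infinitely many concept constants it is \NP-complete.
\end{abstract}

\maketitle

\section{Introduction}

Description logics describe the notions of an application domain by concept
terms, which are compared by subsumption. In the logic \EL, concept terms are
built using conjunction ($\sqcap$), existential restriction ($\exists r.C$), and
the top concept ($\top$). These constructors suffice for large biomedical
ontologies. Unification was proposed by Baader and Narendran~\cite{BaNa01} as a
way of recognizing that two terms are meant to describe the same notion. For
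instance, the terms
\[
  \F{Procedure}\sqcap\exists\F{site}.\F{Leg\_bone}
  \quad\text{and}\quad
  \F{Procedure}\sqcap\exists\F{site}.(\F{Bone}\sqcap\F{Leg\_part})
\]
become equivalent once suitable definitions are substituted for $\F{Leg\_bone}$
and $\F{Leg\_part}$. Baader and Morawska~\cite{BaMo10} proved that unification
in \EL is \NP-complete.

Baader, Borgwardt, and Morawska~\cite{BaBM16} added negative constraints
$C\nsub^?D$. They showed that the problem stays in \NP for \emph{dismatching},
where each such constraint has a ground side. In their framework, a finite
signature is fixed and variables stand for ground terms over it, since a
definition is of use only if it is phrased in the vocabulary of the ontology.
This convention is immaterial for unification, but their dismatching algorithm
relies on it.

The same convention suggests another question. Suppose that $\F{Leg\_part}$ will
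be defined later, by someone else, using the agreed vocabulary. We then want to
know whether the two terms are unifiable \emph{whatever that definition turns
out to be}. This is a sentence of the form $\forall X\,\exists\vec Y\,\Gamma$,
where $\Gamma$ is a unification problem, and we call $X$ a \emph{parameter}. In
the example, one can simply treat the parameter as a new constant. In general,
this gives the wrong answer. Over the signature $\{A,r\}$, the sentence
\begin{equation}\label{eq:intro}
  \forall X\,\exists Y\,(A\sqcap\exists r.Y\qsub Y\ \land\ Y\qsub X)
\end{equation}
is true: take for $Y$ the term $A\sqcap\exists r.(A\sqcap\exists r.(\cdots))$,
nested more deeply than the value of $X$. But there is no unifier if $X$ is a
new constant.

We show that this discrepancy makes the problem undecidable. Call a signature
\emph{rich} if it is finite and contains a role name and at least one further
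role name or concept constant. Over every rich signature, the following hold.
\begin{itemize}
\item Truth of sentences $\forall X\,\exists\vec Y\,\Gamma$, with one parameter
  and a conjunction of subsumptions $\Gamma$, is $\Pi^0_1$-complete
  (Theorem~\ref{thm:main}).
\item The prefix $\exists^*\forall\exists^*$ defines exactly the
  equivalence-invariant $\Sigma^0_2$ relations, and longer prefixes match the
  higher levels of the arithmetical hierarchy (Theorem~\ref{thm:hierarchy}).
\item Dismatching constraints can be expressed by subsumptions without any
  parameter, whereas general dissubsumptions need exactly one
  (Propositions~\ref{prop:dismatch} and~\ref{prop:need},
  Corollary~\ref{cor:dis}).
\end{itemize}
Richness is exactly the condition under which quantified unification is
undecidable (Proposition~\ref{prop:other}).

The outline of the undecidability proof is familiar from word
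equations~\cite{Mar82,Dur95}: the problem $\Gamma$ says that $X$ is \emph{not}
the code of a halting computation. The difficulty is to say this without
negation. A positive formula can assert that $X$ contains a forbidden path $P$,
by $X\qsub P$. However, $P$ is chosen existentially and may be arbitrarily long,
so something must prevent the choice $P=\top$. Our solution is to read $P$ from
$X$ itself. The code is arranged in levels, and each correct level supplies the
paths that detect all errors in the next one.

Section~\ref{sec:sub} collects basic facts on subsumption.
Section~\ref{sec:quant} defines quantified unification and studies what can be
expressed without parameters. Undecidability is proved in
Section~\ref{sec:undec}, and the results on definability in
Section~\ref{sec:def}. Sections~\ref{sec:related} and~\ref{sec:concl} discuss
related work and open questions.

\section{Subsumption in \texorpdfstring{\EL}{EL}}\label{sec:sub}

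A \emph{signature} $\Sigma$ is a set of concept constants and role names.
\emph{Concept terms} are built from constants, variables, and $\top$ by
$C\sqcap D$ and $\exists s.C$, where $s$ is a role name. A term without
variables is \emph{ground}. An interpretation assigns sets to concept names and
binary relations to role names. It reads $\top$ as the domain, $\sqcap$ as
intersection, and $\exists s.C$ as the set of elements with an $s$-successor in
$C$. We write $C\sub D$ if $C$ is contained in $D$ in all interpretations, and
$C\equiv D$ if also $D\sub C$.

Concept names and existential restrictions are \emph{atoms}. Each term is
equivalent to the conjunction of its \emph{top-level atoms}, the empty
conjunction being $\top$. The \emph{role depth} $\rd(C)$ is the nesting depth of
existential restrictions in $C$. We use the following characterization
throughout.

\begin{lem}[\cite{BaMo10}]\label{lem:sub}
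We have $C\sub D$ iff every concept name among the top-level atoms of $D$ is a
top-level atom of $C$, and for every top-level atom $\exists s.D'$ of $D$ there
is a top-level atom $\exists s.C'$ of $C$ with $C'\sub D'$.\qed
\end{lem}

Thus an atom subsumes a conjunction iff it subsumes one of the conjuncts, and
$C\sub D$ implies $\rd(C)\ge\rd(D)$. Over a finite signature, there are only
finitely many ground terms of a given role depth, up to equivalence.

\emph{Except in Section~\ref{sec:other}, we fix a rich signature $\Sigma$ and a
role name $r\in\Sigma$.}

A word $w\in\Sigma^*$ acts on terms as follows, where $A$ is a constant and $s$
a role name:
\[
  \varepsilon\cdot C:=C,\qquad Aw\cdot C:=A\sqcap(w\cdot C),\qquad
  sw\cdot C:=\exists s.(w\cdot C).
\]
We write $\wt w$ for $w\cdot\top$. If such a term is not subsumed by $C$, then
this is witnessed by a short word.

\begin{lem}\label{lem:witness}
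If $C$ is ground and $\wt w\nsub C$, then there is $b\in\Sigma^*$ with
$|b|\le|w|+1$, $C\sub\wt b$, and $\wt w\nsub\wt b$.
\end{lem}
\begin{proof}
We use induction on $|w|$. Choose a top-level atom $D$ of $C$ with
$\wt w\nsub D$. If $D$ is a constant, take $b=D$. Now let $D=\exists s.C'$. If
$s$ is not the first role name in $w$, take $b=s$. Otherwise $w=w_0sw'$, where
$w_0$ consists of constants, and $\wt{w'}\nsub C'$. Take $b=sb'$, where $b'$ is
obtained by induction.
\end{proof}

Additional role names can be simulated by words. Choose
$a\in\Sigma\setminus\{r\}$. A \emph{family of $m$ labels} consists of the words
$r^iar^{m+1-i}$ for $1\le i\le m$. Whether $a$ is a constant or a role name,
Lemma~\ref{lem:sub} yields, for labels $\kappa,\kappa_j$ of one family,
\begin{equation}\label{eq:labels}
  \bigsqcap_j\kappa_j\cdot C_j\sub\kappa\cdot D
  \quad\text{iff}\quad
  \kappa_j=\kappa\text{ and }C_j\sub D\text{ for some }j.
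\end{equation}
Using distinct labels $p_1,p_2,\dots$ of a sufficiently large family, we form
\emph{tuples}
\[
  [C_1,\dots,C_n]:=p_1\cdot C_1\sqcap\dots\sqcap p_n\cdot C_n.
\]
Subsumption between tuples of the same length is componentwise.

\section{Quantified unification}\label{sec:quant}

\begin{defi}
A \emph{unification problem} $\Gamma$ is a conjunction of subsumptions
$C\qsub D$. A \emph{quantified unification problem} is a formula
$Q_1X_1\cdots Q_nX_n\,\Gamma$ with $Q_i\in\{\forall,\exists\}$. All variables
range over the ground terms over $\Sigma$, and $\qsub$ is read as $\sub$. A
problem with free variables \emph{defines} the relation consisting of the tuples
of ground terms that make it true. \emph{Quantified unification} is the task of
deciding whether a problem without free variables is true.
\end{defi}

We abbreviate $C\qsub D\land D\qsub C$ by $C\equiv^?D$. Every definable relation
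is \emph{invariant}, i.e., unaffected by replacing terms with equivalent ones.
In prefixes, $\exists^*$ and $\forall^*$ denote blocks of quantifiers, and
$\forall$ denotes a single quantifier. Sentences with prefix $\exists^*$ are
decidable, because unification is in \NP and a solvable problem has a solution
that uses only its own symbols~\cite{BaMo10}.

\subsection{Elimination of disjunction}

A formula is \emph{existential positive} if it is built from subsumptions by
$\land$, $\lor$, and existential quantification. Truth and falsity are available
as $\top\qsub\top$ and $\top\qsub\wt r$.

\begin{lem}\label{lem:or}
Every existential positive formula can effectively be transformed into an
equivalent formula $\exists\vec Y\,\Gamma$, where $\Gamma$ is a unification
problem.
\end{lem}
\begin{proof}
Quantifiers can be moved to the front, and tuples turn a conjunction of
subsumptions into a single subsumption. It remains to treat
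$C_1\qsub D_1\lor C_2\qsub D_2$. Put $E_i:=r\cdot[\wt{p_i},C_i,D_i]$ and
consider
\[
  \exists U,U',V,W\,\bigl(E_1\sqcap E_2\equiv^?r\cdot[U,V,W]\sqcap r\cdot U'
  \ \land\ V\qsub W\bigr).
\]
The disjunction clearly implies this formula. Conversely, assume that the
equivalence holds. Each $E_i$ subsumes an atom on the right, which in turn
subsumes some $E_j$. Since $E_1$ and $E_2$ are incomparable under every
substitution, we have $i=j$. So the two atoms on the right are equivalent to
$E_1$ and $E_2$, in some order. Hence $V\equiv C_i$ and $W\equiv D_i$ for some
$i$.
\end{proof}

\subsection{Tests}

Cyclic constraints like those in~\eqref{eq:intro} can inspect a term to an
unbounded depth. We introduce a notation for this.

\begin{defi}
A \emph{test} is built by $\land$, $\lor$, $\F{true}$, and $\F{false}$ from
\emph{literals} $\neg A$, $\up D$, and $\Box_s\xi$. Here $A$ is a constant, $D$
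a concept term, $s$ a role name, and $\xi$ one of finitely many \emph{states}.
Each state is itself defined by a test, and these definitions may be cyclic.
Given values for the variables, a ground term $C$ \emph{passes}
\begin{itemize}
\item $\neg A$ if $C\nsub A$;
\item $\up D$ if $D\sub C$;
\item $\Box_s\xi$ if every ground $C'$ with $C\sub\exists s.C'$ passes the test
  defining $\xi$.
\end{itemize}
The connectives have their usual meaning.
\end{defi}

This is a definition by recursion on $\rd(C)$. By transitivity of subsumption,
if $C$ passes a test, then so does every ground term that subsumes $C$. We
identify a state with its defining test and introduce states tacitly when boxes
are nested. For words, we put
\[
  \Box_\varepsilon\theta:=\theta,\quad
  \Box_{Aw}\theta:=\neg A\lor\Box_w\theta,\quad
  \Box_{sw}\theta:=\Box_s\Box_w\theta,\quad
  \neg w:=\Box_w\F{false}.
\]
By induction on $w$, a term $C$ passes $\Box_w\theta$ iff every ground $C'$ with
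$C\sub w\cdot C'$ passes $\theta$. In particular, $C$ passes $\neg w$ iff
$C\nsub\wt w$.

\begin{lem}\label{lem:test}
For every term $C$ and test $\theta$, one can construct an existential positive
formula, written $C\qpass\theta$, which holds iff the value of $C$ passes
$\theta$.
\end{lem}
\begin{proof}
Regard $\theta$ as a state. Write the test of each state $\xi$ in disjunctive
normal form, and let $\Delta_\xi$ be its set of disjuncts. Introduce an
existential variable $U$, and an existential variable $Y_\delta$ for each
disjunct $\delta$. The formula requires
$\bigvee_{\delta\in\Delta_\theta}Y_\delta\qsub C$, together with one subsumption
for each literal of each $\delta$:
\begin{align*}
  \up D:&\quad D\qsub Y_\delta,\\
  \neg A:&\quad\textstyle\bigsqcap_{A'\ne A}A'\sqcap\bigsqcap_t\exists t.U
    \qsub Y_\delta,\\
  \Box_s\xi:&\quad\textstyle\bigsqcap_{A'}A'\sqcap\bigsqcap_{t\ne s}\exists t.U
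    \sqcap\bigsqcap_{\delta'\in\Delta_\xi}\exists s.Y_{\delta'}\qsub Y_\delta.
\end{align*}
Here $A'$ ranges over the constants and $t$ over the role names of $\Sigma$.

Suppose that these subsumptions hold. By induction on $\rd(G)$, every ground $G$
with $Y_\delta\sub G$ passes all literals of $\delta$. This is immediate for
$\up D$ and $\neg A$. For $\Box_s\xi$, note that $G\sub\exists s.G'$ implies
$Y_{\delta'}\sub G'$ for some $\delta'\in\Delta_\xi$. Hence $C$ passes $\theta$.

Conversely, suppose that the value of $C$ passes $\theta$ and has role depth
$h$. Let $U$ be the conjunction of all ground terms of role depth at most $h$,
up to equivalence, and let $Y_\delta$ be the conjunction of those that pass
$\delta$. Then $Y_\delta\sub C$ for some $\delta\in\Delta_\theta$. Consider a
conjunct $G$ of $Y_\delta$. If $\up D$ occurs in $\delta$, then $D\sub G$. If
$\neg A$ occurs, then $A$ is not a top-level atom of $G$. Every top-level atom
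$\exists t.G'$ of $G$ satisfies $U\sub G'$. If moreover $\Box_t\xi$ occurs in
$\delta$, then $G'$ passes some $\delta'\in\Delta_\xi$, so that
$Y_{\delta'}\sub G'$. Thus all the subsumptions hold.
\end{proof}

\subsection{Dissubsumption without parameters}

Existential positive formulas cover the negative constraints of dismatching
problems, but not those of arbitrary disunification problems.

\begin{prop}\label{prop:dismatch}
If $G$ is ground, then $C\nsub^?G$ and $G\nsub^?C$ are equivalent to existential
positive formulas.
\end{prop}
\begin{proof}
Let $\theta_G$ be the disjunction of the literals $\neg A$ and
$\Box_s\theta_{G'}$ for the top-level atoms $A$ and $\exists s.G'$ of $G$. By
induction on $G$, a ground term passes $\theta_G$ iff it is not subsumed by $G$.
So Lemma~\ref{lem:test} applies to the first constraint.

The second constraint is equivalent to the disjunction of $C\qsub D$ over the
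ground terms $D$, up to equivalence, with $\rd(D)\le\rd(G)+1$ and $G\nsub D$.
Indeed, if $G\nsub C$, then either $C$ itself is such a term, or $C\sub\wt w$
for a word $w$ of $\rd(G)+1$ role names. The converse follows by transitivity.
\end{proof}

\begin{prop}\label{prop:need}
No existential positive formula is equivalent to $X_1\nsub^?X_2$.
\end{prop}
\begin{proof}
Otherwise, some formula $\exists\vec Y\,\Gamma$ is equivalent to it. Let $m$ be
the number of existential restrictions in $\Gamma$, let $n>m$, and let
$a\in\Sigma\setminus\{r\}$. There is a solution $\gamma$ of $\Gamma$ with
$\gamma(X_1)=\wt{r^n}$ and $\gamma(X_2)=\wt{r^na}$. Let $\mathcal E$ be the set
of $\gamma$-images of the existential restrictions in $\Gamma$. For ground $C$,
define $\Phi(C)$ by recursion on role depth as the conjunction of
\begin{itemize}
\item all constants and all terms $\wt{r^j}$, $j\ge1$, that subsume $C$, and
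\item all terms $\exists s.\Phi(D)$ with $\exists s.D\in\mathcal E$ and
  $C\sub\exists s.D$.
\end{itemize}
Then $\Phi$ is monotone and $C\sub\Phi(C)$. Up to equivalence, $\Phi$ preserves
$\top$, constants, and conjunction. Moreover,
$\Phi(\exists s.D)\equiv\exists s.\Phi(D)$ for $\exists s.D\in\mathcal E$, since
the right-hand side is a conjunct of the left-hand side and is subsumed by all
other conjuncts. Hence $Y\mapsto\Phi(\gamma(Y))$ also solves $\Gamma$.

Nested conjuncts of the second kind stem from elements of $\mathcal E$ of
strictly decreasing role depth. So each occurrence of $a$ in a term $\Phi(C)$
lies below at most $m$ existential restrictions. In a term that subsumes
$\wt{r^na}$, it would have to lie below $n$ of them. Thus $\Phi(\wt{r^na})$ does
not contain $a$, which gives $\Phi(\wt{r^n})\sub\wt{r^n}\sub\Phi(\wt{r^na})$.
The new solution violates $X_1\nsub^?X_2$.
\end{proof}

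\subsection{Signatures that are not rich}\label{sec:other}

The remaining signatures can be handled by known methods. The argument for
infinite signatures follows the correspondence of Baader and
Schulz~\cite{BaSc96} between positive sentences and unification with linear
constant restrictions.

\begin{prop}\label{prop:other}
Quantified unification is decidable over every signature that is not rich. It is
\NP-complete if there are infinitely many constants and at least one role name.
\end{prop}
\begin{proof}
A finite signature without role names has finitely many ground terms up to
equivalence. Over $\Sigma=\{r\}$, the terms $\wt{r^j}$ represent all equivalence
classes, with $\sqcap$ as maximum and $\exists r$ as successor. This structure
is definable in Presburger arithmetic.

Now let $\Sigma$ be infinite, and call $\wt a$, for $a\in\Sigma$, the
\emph{token} of $a$. Given a sentence, choose for its universal variables $X$
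distinct symbols $a_X$ that do not occur in it, all of them constants or all of
them role names, from an infinite supply. Let $\Gamma'$ be its matrix with each
$X$ replaced by the token of $a_X$. We claim that the sentence is true iff
$\Gamma'$ has a solution in which $a_X$ occurs in the value of $Y$ only if $X$
is quantified before $Y$.

If the sentence is true, evaluate it from left to right, giving each universal
variable the token of a symbol that has not appeared so far. Renaming these
symbols yields the required solution. Conversely, given such a solution and
values $C_X$ for the universal variables, replace every outermost subterm $a_X$
or $\exists a_X.D$ by $C_X$. This replacement preserves subsumption, by
induction using Lemma~\ref{lem:sub}. The resulting value of $Y$ depends only on
the universal variables before $Y$.

We may flatten $\Gamma'$, placing no restriction on the new variables. For every
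solution $\gamma$ of a flat unification problem there is a local solution
$\sigma$ with $\gamma(Y)\sub\sigma(Y)$ for all $Y$
\cite[proof of Lemma~4.3]{BaBM16}. A local substitution is specified by an
acyclic assignment of sets of non-variable atoms of the problem to its
variables, and it can be guessed and checked in polynomial
time~\cite[Section~3.3]{BaBM16}. By Lemma~\ref{lem:sub}, all symbols of
$\sigma(Y)$ occur in $\gamma(Y)$, so $\sigma$ obeys the restrictions if $\gamma$
does. Checking them is a reachability test in the assignment. This shows
membership in \NP.

For hardness, apply the gadget of Lemma~\ref{lem:or}, whose proof does not use
finiteness of $\Sigma$, to each clause of a 3-SAT instance. Represent the
literals $x$ and $\neg x$ by $Y_x\equiv^?A$ and $Y_x\equiv^?\top$, for a fixed
constant $A$.
\end{proof}

Without role names, and with infinitely many constants, the proof still gives
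membership in \NP. The claim of \NP-completeness in the abstract refers to
signatures that have a role name.

\section{Undecidability with one parameter}\label{sec:undec}

Let $B\subseteq\{0,1\}^*$ be a $\Pi^0_1$ set, and let $M$ be a Turing machine
that halts exactly on the inputs outside $B$. We encode bit strings $z$ by
ground terms $\nm(z)$ and construct an existential positive formula
$\F{Err}(X,Z)$ such that
\begin{equation}\label{eq:goal}
  z\in B\quad\text{iff}\quad\forall X\ \F{Err}(X,\nm(z)).
\end{equation}
The intended value of $X$ is a table whose rows are indexed by bit strings of
length at most $N$. The formula $\F{Err}$ says that the table is malformed, or
that $N$ is too small for $M$ to read $z$ and halt.

\subsection{Rulers}

Fix a family of five \emph{inner labels} $\lab0,\lab1,\lab m,\lab f,\lab e$,
each of length $7$. For a bit string $u$, let $\bar u\in\Sigma^*$ be obtained by
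replacing the bits with the labels $\lab0$ and $\lab1$, and put
\[
  \nm(u):=\wt{\bar u\lab f}.
\]
Note that $\nm(\alpha u)=\bar\alpha\cdot\nm(u)$.

To address a row, we must be able to certify that an index does \emph{not}
contain a given name. For this purpose, an index is a full binary tree. Every
node has a marker ($\lab m$) that carries the name of this node, one node has a
flag ($\lab f$), and the leaves have an end sign ($\lab e$). Formally, for a
given $N$ and $|u|\le N$, the \emph{ruler} $R^u:=R^u_\varepsilon$ is defined by
\[
  R^u_v:=\begin{cases}
    \wt{\lab e}&\text{if }|v|=N+1,\\
    \lab0\cdot R^u_{v0}\sqcap\lab1\cdot R^u_{v1}\sqcap\lab m\cdot\nm(v)
      &\text{if }|v|\le N,\ v\ne u,\\
    \lab0\cdot R^u_{v0}\sqcap\lab1\cdot R^u_{v1}\sqcap\lab m\cdot\nm(v)
      \sqcap\wt{\lab f}&\text{if }v=u.
  \end{cases}
\]
For a term $V$ and a test $\theta$, let $\find(V,\theta)$ be the state $\xi$
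defined by
\[
  \neg\lab e\land\bigl(\Box_{\lab0}\xi\lor\Box_{\lab1}\xi\lor
  (\Box_{\lab m}\up V\land\theta)\bigr).
\]
This test walks to a node whose marker subsumes $V$ and applies $\theta$ there.
On an arbitrary term, the walk can be obstructed by a premature end sign or by a
marker that is too specific. Accordingly, a \emph{defect of level $L$} is a word
\[
  \bar u\lab e\quad\text{or}\quad\bar u\lab m b,\qquad
  \text{where }|u|=L,\ \ |b|\le7L+8,\ \ \nm(u)\nsub\wt b.
\]
Its length is at most $14L+15$. A term $C$ \emph{has} the defect $w$ if
$C\sub\wt w$.

\begin{lem}\label{lem:ruler}
Let $|u|\le N$.
\begin{enumerate}
\item $R^u\sub\nm(v)$ iff $v=u$.
\item $R^u$ has no defect of level at most $N$.
\item If $R^u$ passes $\find(V,\theta)$, then there is $v$ with $|v|\le N$ such
  that $V\sub\nm(v)$ and $R^u_v$ passes $\theta$.
\end{enumerate}
\end{lem}
\begin{proof}
By~\eqref{eq:labels}, we have $R^u\sub\bar v\cdot C$ iff $|v|\le N+1$ and
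$R^u_v\sub C$. This gives (1) and~(2). For~(3), take a longest $v$ such that
$R^u_v$ passes $\xi$. The conjunct $\neg\lab e$ ensures that $|v|\le N$. By
maximality, $R^u_v$ passes neither $\Box_{\lab0}\xi$ nor $\Box_{\lab1}\xi$.
Hence it passes $\Box_{\lab m}\up V$ and $\theta$.
\end{proof}

\begin{lem}\label{lem:find}
If a ground term $C$ has no defect of level at most $|u|$ and passes
$\Box_{\bar u}\theta$, then it passes $\find(\nm(u),\theta)$.
\end{lem}
\begin{proof}
We show for the prefixes $v$ of $u$, from the longest to the shortest, that
every $C'$ with $C\sub\bar v\cdot C'$ passes $\xi$. Such a $C'$ passes
$\neg\lab e$, since $\bar v\lab e$ is a defect. If $v\alpha$ is a prefix of $u$
for a bit $\alpha$, then $C'$ passes $\Box_{\bar\alpha}\xi$ by induction. If
$v=u$, then $C'$ passes $\theta$. It also passes $\Box_{\lab m}\up\nm(u)$:
otherwise $C'\sub\lab m\cdot C''$ with $\nm(u)\nsub C''$, and
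Lemma~\ref{lem:witness} yields a defect $\bar u\lab m b$ of $C$.
\end{proof}

\subsection{Patterns and stack machines}

The \emph{height} of a tuple of bit strings is the maximal length of its
components. Choose $k\ge1$ and a map from $\{0,1\}^k$ onto the words over
$\Sigma$ of length at most $14$. Given a $k$-tuple $\vec u$ of height $L$, pad
its components with zeros to length $L$, apply this map to each of the $L$
columns, and concatenate the results. This gives a word $\pat(\vec u)$ of length
at most $14L$, and every word of length at most $14L$ arises in this way. Hence
\begin{equation}\label{eq:pat}
  |b|\le14L+29\quad\text{implies}\quad b=c\,\pat(\vec u)
  \text{ for some $c$ with $|c|\le29$ and $\vec u$ of height $L$}.
\end{equation}
In particular, every defect of level $L+1$ has this form.

We need three relations between tuples of bit strings and words
$b\in\Sigma^*$:
\begin{itemize}
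\item $\F{Go}(w;b)$: either $b=\bar v$ with $|v|=|w|+1$, or $b=\bar v\lab f$
  where $|v|\le|w|$ and $M$ does not halt on $v$ within $|w|$ steps;
\item $\F{Def}(w;b)$: the word $b$ is a defect of level $|w|+1$;
\item $\F{Sep}(w_1,\dots,w_k;b)$: we have $\wt{\pat(\vec w)}\nsub\wt b$.
\end{itemize}
For each of these relations $S$ and each $c$ with $|c|\le29$, the condition
$S(\vec w;c\,\pat(\vec u))$ on $(\vec w,\vec u)$ is decidable in linear space.
Here we use that $\wt w\sub\wt b$ can be checked in one pass over the two words.

A \emph{stack machine} has finitely many states, including an accepting state
$\qacc$, and $d$ stacks of bits. Configurations are written $q(u_1,\dots,u_d)$.
There are finitely many transitions
\begin{equation}\label{eq:trans}
  q(\alpha_1x_1,\dots,\alpha_dx_d)\to q'(\alpha'_1x_1,\dots,\alpha'_dx_d),
\end{equation}
where $\alpha_i,\alpha'_i\in\{\varepsilon,0,1\}$ and each $x_i$ is either
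$\varepsilon$ or a variable for the rest of the $i$th stack. A configuration is
\emph{$L$-accepting} if some run leads from it to $\qacc$ and all configurations
of this run have height at most $L$. We fix a stack machine with states
$q_{S,c}$ such that, for all $L$ and all $(\vec w,\vec u)$ of height at most
$L$,
\begin{equation}\label{eq:machine}
  S(\vec w;c\,\pat(\vec u))\quad\text{iff}\quad
  q_{S,c}(\vec w,\vec u,\varepsilon,\dots,\varepsilon)\text{ is $L$-accepting}.
\end{equation}
Such a machine is obtained by a standard simulation. By tape compression, each
of the finitely many conditions is decided by a Turing machine that receives
arguments of height $h$ on parallel tracks and stays within these $h$ cells and
two end markers. Encode tape symbols by bit vectors, and keep the tape on each
side of the head in a group of stacks, one per component. The tape is
initialized by popping the argument stacks in parallel. No stack ever holds more
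than $h$ bits.

\subsection{The error formula}

Now choose a second family of \emph{outer labels}, consisting of
$\lab n,\lab t,\lab v$, the tuple labels $p_1,\dots,p_d$, and one label $q$ for
each state $q$ of the stack machine. The machine refers only to the inner
labels, so this choice is not circular. We will never need to compare an inner
with an outer label.

Write $R^{\vec u}$ for $[R^{u_1},R^{u_2},\dots]$, and $\nm(\vec u)$ for the list
$\nm(u_1),\nm(u_2),\dots$. The intended values of $X$ are the terms
\[
  C_N:=\bigsqcap_{u}\lab n\cdot R^u\ \sqcap
  \bigsqcap_{q(\vec u)\text{ not $N$-accepting}}q\cdot R^{\vec u}\ \sqcap\
  \bigsqcap_{\vec u}\lab t\cdot
  \bigl(R^{\vec u}\sqcap\lab v\cdot\wt{\pat(\vec u)}\bigr).
\]
The three conjunctions range over strings, configurations, and $k$-tuples of
height at most $N$, respectively. Acceptance is recorded by the \emph{absence}
of a row, because this is what a test can certify.

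An \emph{address} is the word $\lab n$, or a word $\kappa p_i$ where $\kappa$ is
$\lab t$ or a machine state. A ground term $C$ is \emph{$L$-good} if it
satisfies the following conditions:
\begin{enumerate}[label=(G\arabic*)]
\item $C\sub\lab n\cdot\nm(u)$ whenever $|u|\le L$;
\item $C\nsub\wt{ob}$ for every address $o$ and every defect $b$ of level at
  most $L$;
\item $C\nsub\lab t\cdot([\nm(\vec u)]\sqcap\lab v\cdot\wt b)$ whenever $\vec u$
  is a $k$-tuple of height at most $L$, $|b|\le14L+1$, and
  $\wt{\pat(\vec u)}\nsub\wt b$.
\end{enumerate}

The test
\[
  \other(V_1,\dots,V_j):=\bigvee_{i\le j}\Box_{p_i}\find(V_i,\neg\lab f)
\]
is meant to say that a row has an index different from $\vec V$. Using
Lemma~\ref{lem:test}, we define the following existential positive formulas. We
suppress the free variables $X$ and $Z$, and write $\F{Name}(\vec V)$ for
$\bigwedge_i\F{Name}(V_i)$.
\begin{align*}
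  \F{Name}(V)&:=X\qsub\lab n\cdot V\ \land\
    X\qpass\Box_{\lab n}\find(V,\F{true}),\\
  \F{Acc}_q(V_1,\dots,V_d)&:=\F{Name}(\vec V)\ \land\
    X\qpass\Box_q\other(\vec V),\\
  \F{Read}(V_1,\dots,V_k,P)&:=\F{Name}(\vec V)\ \land\
    X\qpass\Box_{\lab t}\bigl(\other(\vec V)\lor\Box_{\lab v}\up P\bigr),\\
  \widehat S(\vec W,P)&:=\bigvee_{|c|\le29}\exists\vec V,P'\,\bigl(
    \F{Acc}_{q_{S,c}}(\vec W,\vec V,\nm(\varepsilon),\dots,\nm(\varepsilon))\\
    &\hspace{8em}\land\F{Read}(\vec V,P')\land P\qsub c\cdot P'\bigr),\\
  \F{More}(W)&:=\exists P\,\bigl(\widehat{\F{Go}}(W,P)\land Z\qsub P\bigr).
\end{align*}
Here $S$ ranges over $\F{Go}$, $\F{Def}$, and $\F{Sep}$.

\begin{defi}
The formula $\F{Err}(X,Z)$ is the disjunction of the following \emph{errors}, in
which all variables other than $X$ and $Z$ are existentially quantified.
\begin{enumerate}[label=(E\arabic*),start=0]
\item $X$ is not $0$-good.
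\item $X\qsub\wt{\qacc}$.
\item For each transition~\eqref{eq:trans}, with $V_i$ standing for
  $\nm(\varepsilon)$ if $x_i=\varepsilon$:
  \[
    \F{Name}(\vec V)\land
    \F{Acc}_{q'}(\bar\alpha'_1\cdot V_1,\dots,\bar\alpha'_d\cdot V_d)\land
    X\qsub q\cdot[\bar\alpha_1\cdot V_1,\dots,\bar\alpha_d\cdot V_d].
  \]
\item For each bit $\alpha$:\quad
  $\F{More}(W)\land X\qpass\Box_{\lab n}\find(W,\neg(\bar\alpha\lab f))$.
\item For each address $o$:\quad
  $\F{More}(W)\land\widehat{\F{Def}}(W,P)\land X\qsub o\cdot P$.
\item $\widehat{\F{Sep}}(\vec W,P)\land
  X\qsub\lab t\cdot([\vec W]\sqcap\lab v\cdot P)$.
\end{enumerate}
\end{defi}

Error (E0) is the disjunction of $X\qpass\neg(\lab n\lab f)$ and finitely many
subsumptions. Hence $\F{Err}$ is existential positive.

\subsection{Soundness}

We first show that a sufficiently large table has no error. This has to hold for
all values of the existential variables, and not only for the intended ones.

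\begin{lem}\label{lem:sound}
If $N\ge|z|$ and $M$ halts on $z$ within $N$ steps, then $\F{Err}(C_N,\nm(z))$
is false.
\end{lem}
\begin{proof}
Let $X=C_N$ and $Z=\nm(z)$. We say that a ground term $V$ \emph{denotes} $u$ if
$|u|\le N$ and $R^u\sub V\sub\nm(u)$. By Lemma~\ref{lem:ruler}(1), $u$ is then
the only string whose name subsumes $V$. We establish five facts.

(a) \emph{If $\F{Name}(V)$ holds, then $V$ denotes some $u$.} The first conjunct
gives $R^u\sub V$ for some $u$. By the second, $R^u$ passes $\find(V,\F{true})$.
So $V\sub\nm(v)$ for some $v$ by Lemma~\ref{lem:ruler}(3), and $v=u$ by
Lemma~\ref{lem:ruler}(1).

(b) \emph{If $\vec V$ denotes $\vec u$ componentwise, then no term
$D\sub R^{\vec u}$ passes $\other(\vec V)$.} Otherwise some $R^{u_i}$ passes
$\find(V_i,\neg\lab f)$. The string $v$ of Lemma~\ref{lem:ruler}(3) must be
$u_i$, but $R^{u_i}_{u_i}\sub\wt{\lab f}$.

(c) \emph{Let $\vec V$ denote $\vec u$. Then $\F{Acc}_q(\vec V)$ implies that
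$q(\vec u)$ is $N$-accepting, and $\F{Read}(\vec V,P)$ implies
$P\sub\wt{\pat(\vec u)}$.} Indeed, by~(b), the first formula rules out that
$q\cdot R^{\vec u}$ is a conjunct of $C_N$. The second forces
$R^{\vec u}\sqcap\lab v\cdot\wt{\pat(\vec u)}$ to pass $\Box_{\lab v}\up P$.

(d) \emph{If $\widehat S(\vec W,P)$ holds, then $\vec W$ denotes some $\vec w$,
and $P\sub\wt b$ for some $b$ with $S(\vec w;b)$.} This follows from (a), (c),
and~\eqref{eq:machine}, with $b=c\,\pat(\vec u)$.

(e) \emph{If $\F{More}(W)$ holds, then $W$ denotes some $w$ with $|w|<N$.} By
(d), we have $\nm(z)\sub\wt b$ for some $b$ with $\F{Go}(w;b)$. If $b=\bar v$,
then $v$ is a prefix of $z$, and so $|w|<|z|\le N$. If $b=\bar v\lab f$, then
$v=z$, and $M$ does not halt on $z$ within $|w|$ steps.

We can now exclude the errors. By~\eqref{eq:labels} and
Lemma~\ref{lem:ruler}(1), for all $k$-tuples $\vec w$ and all words $b$,
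\begin{equation}\label{eq:row}
  C_N\sub\lab t\cdot([\nm(\vec w)]\sqcap\lab v\cdot\wt b)
  \quad\text{implies}\quad\wt{\pat(\vec w)}\sub\wt b.
\end{equation}
Together with parts (1) and (2) of Lemma~\ref{lem:ruler}, this shows that $C_N$
is $N$-good. So (E0) fails. Error (E1) fails because all configurations with
state $\qacc$ and height at most $N$ are $N$-accepting.

Suppose that (E2) holds, and let $V_i$ denote $u_i$. Then
$C_N\sub q\cdot[\nm(\alpha_1u_1),\dots,\nm(\alpha_du_d)]$. Hence
$q(\alpha_1u_1,\dots,\alpha_du_d)$ has height at most $N$ and is not
$N$-accepting. By~(a), each $\bar\alpha'_i\cdot V_i$ denotes a string, and this
string is $\alpha'_iu_i$ because $\bar\alpha'_i\cdot V_i\sub\nm(\alpha'_iu_i)$.
By~(c), the successor configuration $q'(\alpha'_1u_1,\dots,\alpha'_du_d)$ is
$N$-accepting, a contradiction.

In (E3) and (E4), the term $W$ denotes some $w$ with $|w|<N$, by~(e). In (E3),
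the ruler $R^{w\alpha}$ would pass $\find(W,\neg(\bar\alpha\lab f))$. By
Lemma~\ref{lem:ruler}(3), we would have $R^{w\alpha}_w\nsub\wt{\bar\alpha\lab f}$,
which is false. In (E4), fact~(d) gives $C_N\sub\wt{ob}$ for a defect $b$ of
level $|w|+1\le N$, contrary to (G2). Finally, (E5) is excluded by (d)
and~\eqref{eq:row}.
\end{proof}

\subsection{Completeness}

Let $z\in B$, and assume that $C$ is a ground term for which
$\F{Err}(C,\nm(z))$ is false. All formulas in this subsection are evaluated with
$X=C$ and $Z=\nm(z)$. We make no assumption on the shape of $C$.

\begin{lem}\label{lem:use}
Suppose that $C$ satisfies \textup{(G1)} and \textup{(G2)} for $L$.
\begin{enumerate}
\item If $q(\vec u)$ is $L$-accepting, then $\F{Acc}_q(\nm(\vec u))$ holds.
\item If $C$ is $L$-good, then $\F{Read}(\nm(\vec u),\wt{\pat(\vec u)})$ holds
  for every $k$-tuple $\vec u$ of height at most $L$.
\end{enumerate}
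\end{lem}
\begin{proof}
By (G2), if $C\sub o\cdot D$ for an address $o$, then $D$ has no defect of level
at most $L$. Thus (G1) and Lemma~\ref{lem:find} yield $\F{Name}(\nm(u))$ for all
$|u|\le L$. We also have the following, where $\kappa$ is $\lab t$ or a machine
state and $\vec u$ has height at most $L$:
\begin{equation}\label{eq:other}
  \text{if $C\sub\kappa\cdot D$ and $D\nsub[\nm(\vec u)]$, then $D$ passes
  $\other(\nm(\vec u))$.}
\end{equation}
To see this, choose $i$ with $D\nsub p_i\cdot\nm(u_i)$. Every $D'$ with
$D\sub p_i\cdot D'$ then passes $\Box_{\bar u_i}\neg\lab f$. By
Lemma~\ref{lem:find}, it passes $\find(\nm(u_i),\neg\lab f)$.

We prove (1) by induction on the length of the accepting run.
By~\eqref{eq:other}, it suffices to show that $C\nsub q\cdot[\nm(\vec u)]$. For
$q=\qacc$, this holds because (E1) fails. Otherwise, consider the first
transition of the run, and let $V_i$ be the name of the value of $x_i$. The
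first conjunct of (E2) holds, and so does the second, by induction. Since (E2)
fails, the third conjunct is false, as required.

For (2), let $C\sub\lab t\cdot D$. By~\eqref{eq:other}, we may assume that
$D\sub[\nm(\vec u)]$. If $D\sub\lab v\cdot D'$ and $\wt{\pat(\vec u)}\nsub D'$,
then Lemma~\ref{lem:witness} provides a word $b$ that violates (G3). Hence $D$
passes $\Box_{\lab v}\up\wt{\pat(\vec u)}$.
\end{proof}

\begin{lem}\label{lem:step}
If $C$ is $L$-good, then it is $(L+1)$-good.
\end{lem}
\begin{proof}
Suppose that $C$ satisfies (G1) and (G2) for some $L'\ge L$. Combining
\eqref{eq:pat} and~\eqref{eq:machine} with Lemma~\ref{lem:use}(1) for $L'$ and
Lemma~\ref{lem:use}(2) for $L$, we obtain, for all $\vec w$ of height at most
$L'$:
\begin{equation}\label{eq:hat}
  S(\vec w;b)\text{ and }|b|\le14L+29\quad\text{imply}\quad
  \widehat S(\nm(\vec w),\wt b).
\end{equation}
At first we use this with $L'=L$. Let $|w|=L$. If $|z|>L$, let $b=\bar v$ for
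the prefix $v$ of $z$ of length $L+1$, and otherwise let $b=\bar z\lab f$. Since
$M$ does not halt on $z$, we have $\F{Go}(w;b)$ in both cases. Also
$\nm(z)\sub\wt b$ and $|b|\le7L+7$. Hence $\F{More}(\nm(w))$ holds.

\emph{Condition} (G1). Suppose that $C\nsub\lab n\cdot\nm(w\alpha)$, where
$|w|=L$ and $\alpha$ is a bit. Then every $D$ with $C\sub\lab n\cdot D$ passes
$\Box_{\bar w}\neg(\bar\alpha\lab f)$. By (G2) and Lemma~\ref{lem:find}, it
passes $\find(\nm(w),\neg(\bar\alpha\lab f))$. So (E3) holds, a contradiction.

\emph{Condition} (G2). Suppose that $C\sub\wt{ob}$ for an address $o$ and a
defect $b$ of level $L+1$. Then $|b|\le14L+29$. By~\eqref{eq:hat}, error (E4)
holds with $W=\nm(0^L)$ and $P=\wt b$, a contradiction.

\emph{Condition} (G3). Having established (G1) and (G2) for $L+1$, we may
use~\eqref{eq:hat} with $L'=L+1$. Suppose that $\vec w$ and $b$ violate (G3) for
$L+1$. Then $\F{Sep}(\vec w;b)$ and $|b|\le14L+15$. Thus (E5) holds with
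$\vec W=\nm(\vec w)$ and $P=\wt b$, again a contradiction.
\end{proof}

Since (E0) fails, $C$ is $0$-good, and hence $L$-good for every $L$. By (G1), it
is subsumed by terms of arbitrarily large role depth, which is impossible. So no
such $C$ exists when $z\in B$. Together with Lemma~\ref{lem:sound}, this
proves~\eqref{eq:goal}.

\begin{thm}\label{thm:main}
Over every rich signature, quantified unification with prefix
$\forall^*\exists^*$ is $\Pi^0_1$-complete. Moreover, there is a fixed
unification problem $\Gamma(X,Z,\vec Y)$ such that the set of ground terms $D$
for which $\forall X\,\exists\vec Y\,\Gamma(X,D,\vec Y)$ is true is
$\Pi^0_1$-complete.
\end{thm}
\begin{proof}
For each choice of the parameters, the remaining existential problem is
decidable. This gives membership in $\Pi^0_1$. For hardness, choose $B$ to be
$\Pi^0_1$-complete, and apply~\eqref{eq:goal} and Lemma~\ref{lem:or}.
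\end{proof}

\section{The definable relations}\label{sec:def}

The formula $\F{Err}$ expects its input in the form $\nm(z)$. To define
relations between arbitrary ground terms, we must connect a term with a bit
string that describes it. We do this by showing that the prefix
$\exists^*\forall\exists^*$ can express reachability.

\subsection{Finite sequences}

The terms $\num j:=\wt{r^j}$ are called \emph{numerals}. We have
$\num i\sub\num j$ iff $i\ge j$. A ground term is equivalent to a numeral iff it
is not subsumed by any $\wt{r^ja}$ with $a\in\Sigma\setminus\{r\}$. This is
expressed by the formula $\F{Num}(I):=I\qpass\xi$, where $\xi$ is defined by
$\bigwedge_{a\ne r}\neg a\land\Box_r\xi$. The next formula plays the part of
G\"odel's $\beta$-function:
\begin{align*}
  \F{Entry}(T,I,E):=\exists J,U\,\bigl(&\F{Num}(I)\land\F{Num}(J)\land
    T\qsub r\cdot[r\cdot I,r\cdot J,E]\\
  &\land\ r\cdot[r\cdot I,r\cdot J,E]\sqcap r\cdot[I,U,U]\sqcap r\cdot[U,J,U]
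    \qsub T\bigr).
\end{align*}

\begin{lem}\label{lem:entry}
If $\F{Entry}(T,I,E)$ and $\F{Entry}(T,I,E')$ hold, then $E\equiv E'$. For all
ground terms $E_0,\dots,E_N$, there is a $T$ such that $\F{Entry}(T,\num j,E_j)$
holds for all $j\le N$.
\end{lem}
\begin{proof}
For the first claim, let $J,U$ and $J',U'$ be the witnesses. Numerals are
comparable, so we may assume that $J'\sub J$. The atom
$r\cdot[r\cdot I,r\cdot J',E']$ subsumes $T$, and hence one of
\[
  r\cdot[r\cdot I,r\cdot J,E],\qquad r\cdot[I,U,U],\qquad r\cdot[U,J,U].
\]
The last two cases would give $I\sub r\cdot I$ or $J\sub r\cdot J'\sub r\cdot J$,
which is impossible for reasons of role depth. So $J\sub J'$ and $E\sub E'$.
Since $J\sub J'$, the symmetric argument yields $E'\sub E$.

For the second claim, let
$T:=\bigsqcap_{i\le N}r\cdot[\num{i+1},\num{N-i+1},E_i]$. For $I=\num j$, take
$J:=\num{N-j}$ and $U:=\num{N+1}\sqcap\bigsqcap_iE_i$. The conjuncts of $T$ with
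$i<j$ subsume $r\cdot[I,U,U]$, and those with $i>j$ subsume $r\cdot[U,J,U]$.
\end{proof}

\subsection{Reachability}

Let $\F{Step}(E,E')$ be existential positive. We write $\F{Step}^*(C,C')$ if
there are ground terms $E_0\equiv C,E_1,\dots,E_N\equiv C'$ with
$\F{Step}(E_j,E_{j+1})$ for all $j<N$.

We would like the parameter to range over the positions of such a sequence. It
ranges over all ground terms, however, so we need a positive certificate that a
term is not a numeral. As in Section~\ref{sec:undec}, the certificates are
verified by the same induction that uses them.

\begin{lem}\label{lem:reach}
The relation $\F{Step}^*$ is defined by a quantified unification problem with
prefix $\exists^*\forall\exists^*$.
\end{lem}
\begin{proof}
Let $a$ range over $\Sigma\setminus\{r\}$. Consider the formula
\begin{align*}
  \exists T,K,(T_a)_a\ \forall X\,\Bigl(&\F{Entry}(T,\top,C)\land
    \F{Entry}(T,K,C')\land\bigwedge_a\F{Entry}(T_a,\top,\wt a)\\
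  &\land\bigl(X\qsub K\lor\F{Skip}\lor\F{Next}\bigr)\Bigr),
\end{align*}
where
\begin{align*}
  \F{Skip}&:=\bigvee_a\exists I,E\,
    \bigl(\F{Entry}(T_a,I,E)\land X\qsub I\sqcap E\bigr),\\
  \F{Next}&:=\exists E,E'\,\bigl(\F{Entry}(T,X,E)\land
    \F{Entry}(T,r\cdot X,E')\land\F{Step}(E,E')\bigr)\\
  &\qquad\land\bigwedge_a\exists E\,\bigl(\F{Entry}(T_a,X,E)\land
    \F{Entry}(T_a,r\cdot X,r\cdot E)\bigr).
\end{align*}
By Lemma~\ref{lem:or}, it can be brought into the required form.

Given a sequence $E_0,\dots,E_N$, let $K=\num N$, let $T$ store this sequence,
and let $T_a$ store $\wt a,\wt{ra},\dots,\wt{r^Na}$. Consider any $X$ with
$X\nsub K$. If $X$ is equivalent to a numeral, then $\F{Next}$ holds. Otherwise
$X\sub\wt{r^ja}$ for some $j$ and $a$. Then $X\sub\num j$, so $j<N$, and
$\F{Skip}$ holds.

Conversely, assume that the formula holds. Then $K\equiv\num N$ for some $N$. We
show by induction on $i\le N$ that $\F{Entry}(T_a,\num j,\wt{r^ja})$ holds for
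all $a$ and $j\le i$, and that $\F{Entry}(T,\num i,E)$ holds for some $E$ with
$\F{Step}^*(C,E)$. This is clear for $i=0$. Suppose that it holds for some
$i<N$, and take $X=\num i$. Then $X\nsub K$. If $\F{Skip}$ held, we would have
$I\equiv\num j$ with $j\le i$. Lemma~\ref{lem:entry} would then give
$E\equiv\wt{r^ja}$, and this term does not subsume $X$. Thus $\F{Next}$ holds,
and Lemma~\ref{lem:entry} yields the claim for $i+1$. For $i=N$, the same lemma
shows that $E\equiv C'$.
\end{proof}

\subsection{The arithmetical hierarchy}

We classify relations between ground terms by means of any effective coding of
terms as numbers.

\begin{thm}\label{thm:hierarchy}
Let the signature be rich, and let $n\ge2$. Quantified unification problems with
$n+1$ alternating quantifier blocks, the last one existential, define exactly
the invariant $\Sigma^0_n$ relations if $n$ is even, and exactly the invariant
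$\Pi^0_n$ relations if $n$ is odd. For $n=2$, one universal variable suffices.
\end{thm}
\begin{proof}
The upper bounds hold because the last block is decidable. For the converse, we
may assume that an invariant arithmetical relation is given with an invariant
decidable matrix: first replace each argument by the least equivalent term in a
fixed enumeration.

Let $n=2$. Using tuples, it suffices to treat an invariant set $\mathcal S$ of
ground terms. Write $C\in\mathcal S$ as $\exists i\,\forall j\,\rho(C,i,j)$,
with $\rho$ decidable and invariant.

We describe terms by programs that operate on a stack of terms. The instructions
are: push $\top$; replace the top element $Y$ by $a\cdot Y$, for $a\in\Sigma$;
and replace the two top elements by their conjunction. Encode the instructions
by distinct bit strings of equal length. Encode a program by the concatenation
of these strings, with the last instruction first. A code $z$ \emph{describes}
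$C$ if the program turns the empty stack into the stack that contains only $C$.
Up to equivalence, every ground term has arbitrarily long descriptions, since we
can repeatedly conjoin $\top$. The set
\[
  B:=\{z\mid z\text{ describes some }C\text{ with }
  \exists i\le|z|\ \forall j\ \rho(C,i,j)\}
\]
is $\Pi^0_1$, and $C\in\mathcal S$ iff some $z\in B$ describes a term equivalent
to $C$.

Represent the empty stack by $\top$, and a stack with top $Y$ and remainder $H$
by $[Y,H]$. Let $\F{Step}(E,E')$ say that $(E,E')$ is, up to equivalence, an
instance of one of the following pairs, where $\iota$ is the code of the
respective instruction:
\begin{gather*}
  \bigl([V,H],\ [\bar\iota\cdot V,[\top,H]]\bigr),\qquad
  \bigl([V,[Y,H]],\ [\bar\iota\cdot V,[a\cdot Y,H]]\bigr),\\
  \bigl([V,[Y,[Y',H]]],\ [\bar\iota\cdot V,[Y\sqcap Y',H]]\bigr).
\end{gather*}
This formula is existential positive. Pairing is injective modulo equivalence,
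and no pair is equivalent to $\top$. Hence the terms reachable from
$[\nm(\varepsilon),\top]$ are, up to equivalence, the terms $[\nm(z),H]$ where
$H$ represents the stack produced by the program $z$. With the formula $\F{Err}$
for $B$, we obtain from~\eqref{eq:goal} that
\[
  C\in\mathcal S\quad\text{iff}\quad
  \exists Z\,\bigl(\F{Step}^*([\nm(\varepsilon),\top],[Z,[C,\top]])\land
  \forall X\,\F{Err}(X,Z)\bigr).
\]
Apply Lemma~\ref{lem:reach}. The two universal quantifiers can be merged, since
$\forall$ distributes over $\land$. Lemma~\ref{lem:or} then gives the prefix
$\exists^*\forall\exists^*$.

For $n>2$, the relation is obtained by applying $n-2$ alternating number
quantifiers to a $\Sigma^0_2$ relation. Replace each of them by a quantifier
over ground terms $D$, representing the number $\rd(D)$. The inner relation is
then an invariant $\Sigma^0_2$ relation between ground terms, so the case $n=2$
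applies.
\end{proof}

A disunification problem in the sense of~\cite{BaBM16} is a Boolean combination
of subsumptions. Its solutions form an invariant decidable relation. Together
with Proposition~\ref{prop:need}, this gives the following.

\begin{cor}\label{cor:dis}
Over a rich signature, the set of solutions of every disunification problem is
defined by a quantified unification problem with prefix
$\exists^*\forall\exists^*$. Already for $X_1\nsub^?X_2$, the universal variable
cannot be omitted.\qed
\end{cor}

We can also apply Theorem~\ref{thm:hierarchy} to the set of terms whose role
depth lies in a given arithmetical set, and substitute numerals for the free
variable. Since all our constructions are effective, we obtain the exact degrees
of the decision problems.

\begin{cor}
Over a rich signature, quantified unification with $n+1\ge2$ alternating blocks,
the last one existential, is $\Pi^0_n$-complete for odd $n$ and
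$\Sigma^0_n$-complete for even $n$. For unrestricted prefixes, it is many-one
equivalent to true first-order arithmetic.\qed
\end{cor}

\section{Related work}\label{sec:related}

Universally quantified parameters are a standard part of equational
disunification. Over free term algebras, such problems are
decidable~\cite{CoLe89}, whereas Treinen~\cite{Trei92} showed that the
first-order theory of ground terms modulo associativity and commutativity is
undecidable. Equivalence in \EL is the equational theory of semilattices with
monotone operators (see~\cite{BaMo10}). In these terms, Theorem~\ref{thm:main}
concerns the free algebras of this theory with finitely many generators and
operators. Their positive $\forall\exists^*$-theory, with the generators as
constants, is undecidable already for one generator and one operator. The
earlier results for \EL that we build on~\cite{BaMo10,BaBM16} concern
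existential problems only, and we know of no earlier undecidability result even
for the full first-order theory of these algebras. Hirschbrunn and
Kazakov~\cite{HiKa23} extend \EL with universally quantified concept variables
in axioms, but they study entailment from such axioms, which is a different
problem.

The closest analogue of Theorem~\ref{thm:main} is the undecidability of the
positive $\forall\exists^*$-theory of finitely generated non-cyclic free
semigroups, due to Marchenkov~\cite{Mar82} and sharpened by
Durnev~\cite{Dur95}. The plan of listing the ways in which an object can fail to
encode a computation comes from this line of work. There, an equation $X=YbY'$
locates a forbidden factor $b$ at any position. In \EL, a variable cannot stand
for the context above a position. Indeed, the proof of
Proposition~\ref{prop:need} shows that existential positive formulas cannot
force a symbol to occur at an unbounded depth. This is why we need a table that
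supplies its own error patterns.

M\"uller, Niehren, and Treinen~\cite{MuNT01} study the subsumption order on
feature trees, in which a node has at most one successor for each feature. They
prove that its first-order theory is undecidable, but that entailment between
existentially quantified constraints is \textsc{PSpace}-complete. By
Theorem~\ref{thm:main}, the corresponding entailment problem for \EL over a rich
signature is undecidable even with a trivial premise. Undecidability of the
first-order theory is also known for non-structural subtyping~\cite{SANPT02} and
for free lattices~\cite{NaPa25}. These three undecidability results allow
negation.

Two of our auxiliary tools have predecessors. The treatment of right-ground
dissubsumptions in Proposition~\ref{prop:dismatch} is a form of homomorphism
duality for trees~\cite{NeTa00}. The connection between cyclic subsumption
constraints and alternating automata, which underlies Lemma~\ref{lem:test}, was
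used on words by Baader, Binh, Borgwardt, and Morawska~\cite{BBBM16} for
unification in \EL without $\top$.

\section{Conclusions}\label{sec:concl}

Restricting definitions to a fixed finite vocabulary has no effect on the
solvability of an \EL-unification problem. With one parameter, the same
restriction leads from \NP to undecidability, provided that the vocabulary has a
role name and a second symbol. With a further block of existential variables,
subsumptions alone define every invariant $\Sigma^0_2$ relation, including
dissubsumption.

Our results do not address the solvability of disunification problems without
parameters, the question raised in~\cite{BaBM16}. They also leave two questions
of their own. We have not determined which relations have a
$\forall^*\exists^*$ definition, and in particular whether dissubsumption has
one. Finally, the number of existential variables in Theorem~\ref{thm:main} is
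fixed but very large, and we do not know how far it can be reduced.

\begin{thebibliography}{99}

\bibitem{BBBM16}
F.~Baader, N.\,T.~Binh, S.~Borgwardt, and B.~Morawska.
Deciding unifiability and computing local unifiers in the description logic \EL
without top constructor.
\emph{Notre Dame J. Formal Logic}, 57(4), 2016.

\bibitem{BaBM16}
F.~Baader, S.~Borgwardt, and B.~Morawska.
Extending unification in \EL to disunification: The case of dismatching and
local disunification.
\emph{Logical Methods in Computer Science}, 12(4:1):1--28, 2016.

\bibitem{BaMo10}
F.~Baader and B.~Morawska.
Unification in the description logic \EL.
\emph{Logical Methods in Computer Science}, 6(3), 2010.

\bibitem{BaNa01}
F.~Baader and P.~Narendran.
Unification of concept terms in description logics.
\emph{J. Symbolic Computation}, 31(3):277--305, 2001.

\bibitem{BaSc96}
F.~Baader and K.\,U.~Schulz.
Unification in the union of disjoint equational theories: Combining decision
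procedures.
\emph{J. Symbolic Computation}, 21(2):211--243, 1996.

\bibitem{CoLe89}
H.~Comon and P.~Lescanne.
Equational problems and disunification.
\emph{J. Symbolic Computation}, 7:371--425, 1989.

\bibitem{Dur95}
V.\,G.~Durnev.
Undecidability of the positive $\forall\exists^3$-theory of a free semigroup.
\emph{Siberian Math. J.}, 36(5):917--929, 1995.

\bibitem{HiKa23}
J.~Hirschbrunn and Y.~Kazakov.
Description logics go second-order -- extending \EL with universally quantified
concepts.
arXiv:2308.08252, 2023.

\bibitem{Mar82}
S.\,S.~Marchenkov.
Undecidability of the positive $\forall\exists$-theory of a free semigroup.
\emph{Sibirsk. Mat. Zh.}, 23(1):196--198, 1982.

\bibitem{MuNT01}
M.~M\"uller, J.~Niehren, and R.~Treinen.
The first-order theory of ordering constraints over feature trees.
\emph{Discrete Mathematics and Theoretical Computer Science}, 4:193--234, 2001.

\bibitem{NaPa25}
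J.\,B.~Nation and G.~Paolini.
Elementary properties of free lattices III: Undecidability of the full theory.
arXiv:2511.13149, 2025.

\bibitem{NeTa00}
J.~Ne\v{s}et\v{r}il and C.~Tardif.
Duality theorems for finite structures (characterising gaps and good
characterisations).
\emph{J. Combinatorial Theory, Series B}, 80:80--97, 2000.

\bibitem{SANPT02}
Z.~Su, A.~Aiken, J.~Niehren, T.~Priesnitz, and R.~Treinen.
The first-order theory of subtyping constraints.
In \emph{Proc. POPL}, 2002.

\bibitem{Trei92}
R.~Treinen.
A new method for undecidability proofs of first order theories.
\emph{J. Symbolic Computation}, 14(5):437--457, 1992.

\end{thebibliography}

\end{document}
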